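# The Singularity Degree of Stochastic and Block-Sparse Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The barrier decomposition algorithms of Mehrotra and Özevin [13] and of Ariyawansa and Zhu [1] for stochastic semidefinite programs (SSDP's) assume strict feasibility and measure accuracy by the barrier parameter. The cost of dropping that assumption, and the distance from an approximate solution to an exact one, are both controlled by Sturm's singularity degree [17]. The general bounds on this degree grow linearly with the number $K$ of scenarios.

We prove that a feasible two-stage SSDP with finitely many scenarios, $m_1$ first-stage variables and matrices of order at most $n$, $n\ge2$, has singularity degree at most $(m_1+1)(n-1)$. On a finite scenario tree with $m_t$ variables and $r_t$ expectation constraints at each nonterminal node of stage $t$, the bound is $(n-1)\prod_t(m_t+r_t+1)$. Both bounds are attained. They give optimal Hölder exponents that are independent of $K$, with data-dependent constants, and exact duals of size linear in $K$.

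We then treat every block sparsity graph. For a fixed block order and a fixed number, at least three, of variables and of equations per vertex, the worst singularity degree is polynomially equivalent to the size of the largest subtree of maximum degree three. Finally, for a feasible Lagrangian dual of a two-stage SSDP, we extend the two-stage bound to arbitrary probability distributions.

**AMS Subject Classifications:** 90C15, 90C22, 90C46, 05C05

**Keywords:** Stochastic semidefinite programming, facial reduction, singularity degree, error bound, exact duality, sparsity

## 1 Introduction

Stochastic semidefinite programs (SSDP's) were introduced by Ariyawansa and Zhu [2]. Building on Zhao's method [20] for stochastic linear programs, Mehrotra and Özevin [13] gave a logarithmic barrier decomposition algorithm for them. Ariyawansa and Zhu [1] then proposed algorithms based on a volumetric barrier. A central concern of these papers is how the work depends on the number $K$ of scenarios. They leave two questions aside. What can be done without strict feasibility? And how far is a nearly optimal decision from an optimal one?

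For a general semidefinite program (SDP), both questions lead to the singularity degree $d$. This is the number of steps that the facial reduction of Borwein and Wolkowicz [4] needs to restore strict feasibility. Sturm [17] showed that a residual $\epsilon$ guarantees a distance $O(\epsilon^{2^{-d}})$ to the solution set. Ramana's exact dual [16] can be built from $d+1$ copies of the ordinary dual [15]. For an SSDP, Sturm's bound on $d$ and its refinement by Lourenço, Muramatsu and Tsuchiya [12] are linear in $K$. They therefore allow the cost of each correct digit of the solution to be exponential in $K$.

Sharper bounds are known for particular data, such as chordal matrix completion [8] and certain relaxations of binary programs [11]. Tanigawa [18] showed that bounded treewidth does not bound the singularity degree of completion problems. Claus et al. [5] study SSDP's under regularity assumptions on the recourse. We know of no earlier bound for general SSDP's that is independent of $K$.

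We prove three results.

1. We find the exact worst-case singularity degree of multistage SSDP's with expectation constraints on finite trees (Theorem 2). Without expectation constraints, Helly's theorem suggests that only a few scenarios matter. With even one such constraint, a certificate may have to involve every scenario, and a different argument is needed.
2. We show that this bound determines the worst case for *every* block sparsity graph up to a polynomial, when the data at each vertex have bounded size (Theorem 3). Multistage structure has a comparable role in integer programming [10].
3. For two-stage problems coupled only by expectation constraints, we remove the assumption that there are finitely many scenarios (Theorem 4).

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $U\bullet V:=\operatorname{trace}(U^{\mathsf T}V)$, and $U\succeq0$ for positive semidefiniteness. For a cone $F$, its dual is $F^*$ and its relative interior is $\operatorname{ri}F$. The two-stage SSDP of [1], written as a single problem, is

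$$
\begin{aligned}
\text{minimize}\quad & b^{\mathsf T}y+\sum_{k=1}^K p_k\,(d^{(k)})^{\mathsf T}x^{(k)}\\
\text{subject to}\quad & \sum_{i=1}^{m_1}y_iA_i-C\succeq0,\\
& \sum_{i=1}^{m_1}y_iW_i^{(k)}+\sum_{i=1}^{m_2}x_i^{(k)}T_i^{(k)}-D^{(k)}\succeq0,\qquad k=1,\dots,K.
\end{aligned}\tag{1}
$$

The first-stage and second-stage matrices have orders $n_1$ and $n_2$. Throughout, $n\ge2$ is an upper bound on the order of every matrix inequality.

In §2 we recall facial reduction. The bound for SSDP's is proved in §3, and its consequences are drawn in §4. We treat general sparsity graphs in §5 and general distributions in §6.

## 2 Preliminaries

A *system* $(L,F)$ has an unknown $w=(z,S)$. Here $z$ is a vector of free variables and $S=(S_b)$ is a finite family of symmetric matrices. The constraints are

$$w\in L,\qquad S\in F=\prod_bF_b,$$

where $L$ is an affine subspace and each $F_b$ is a face of a positive semidefinite cone. Initially each $F_b$ is the whole cone. We put $Z\bullet S:=\sum_bZ_b\bullet S_b$ and use the following terms.

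- The *hull* of the system is $H(L,F):=\{w\in L: S\in\operatorname{span}F\}$.
- The system is *regular* if it has a solution with $S\in\operatorname{ri}F$.
- A *certificate* is a $Z\in F^*$ such that $Z\bullet S=0$ on the hull. We allow $Z=0$.
- A *reduction* replaces $F$ by $F\cap Z^\perp$ for a certificate $Z$. It does not change the solution set.

The *singularity degree* of a feasible system is the least number of reductions that make it regular.

We repeatedly use one fact from linear algebra. If some affine functions have a common zero, then any affine function that vanishes on all their common zeros is a linear combination of them. In particular, an identity $g(w)=Z\bullet S$ on a nonempty hull extends to all of $L$ after $Z$ is changed by an element of $F^\perp$. So our definition agrees with the usual one, in which certificates vanish on $L$.

The next facts are standard [4, 9, 17].

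**Proposition 1.** *Let $(L,F)$ be feasible.*

1. *If it is not regular, it has a certificate that does not vanish on $F$.*
2. *If it is regular and an affine function $c$ has finite infimum $c^*$ over its solutions, then $c(w)-c^*=Z\bullet S$ on the hull for some $Z\in F^*$.*
3. *If $S$ consists of one matrix of order at most $n$, the singularity degree is at most $n-1$.*

**Theorem 1 (Sturm [17]; see also [9, Theorem 4.5.1]).** *Let $F$ be a product of positive semidefinite cones. Suppose that $(L,F)$ has a nonempty solution set $\mathcal S$ and singularity degree at most $d$. For every bounded set there is a constant $C$ such that, for all $w$ in that set,*

$$\operatorname{dist}(w,\mathcal S)\le C\big(\operatorname{dist}(w,L)+\operatorname{dist}(S,F)\big)^{2^{-d}}.\tag{2}$$

The cited statement has one matrix and no free variables. The form above follows by placing the $S_b$ along a diagonal and eliminating $z$ by linear algebra.

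## 3 The Singularity Degree of SSDP's

### 3.1 Formulation

**Definition 1.** A *tree system* is given by a finite rooted tree in which each node $v$ owns the following.

(i) A vector $y_v$ of $m_v$ free *linking variables*.

(ii) Any number of *blocks*. A block $b$ has a matrix $S_b\succeq0$ of order at most $n$, any number of free private variables $x_b$, and any number of *local equations*. These are affine in $S_b$, $x_b$, and the linking variables of $v$ and its ancestors.

(iii) A set of $r_v$ *linking equations*. These are affine in the linking variables of the ancestors of $v$ and in all unknowns owned by $v$ or its descendants.

The *weight* of the tree system is

$$\pi:=\max_{P}\prod_{v\in P}(m_v+r_v+1),$$

where $P$ ranges over the paths from the root to a leaf.

The constraints of (1) form a tree system with one node, $K+1$ blocks and weight $m_1+1$. In a multistage SSDP, $y_v$ is the decision at a nonterminal node, and the last-stage decisions are private variables. Constraints on conditional expectations are linking equations. An expectation inequality needs only an extra block of order one for its slack. The weight does not depend on the number of children of any node.

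**Theorem 2.** *Every feasible tree system has singularity degree at most $(n-1)\pi$. In particular, if (1) is feasible, its constraints have singularity degree at most $(m_1+1)(n-1)$.*

*For every $n\ge2$ and all nonnegative integers $m_t,r_t$, $t=1,\dots,h$, equality holds for some tree system with $h$ levels that has $m_t$ linking variables and $r_t$ linking equations at each node of level $t$. For that system the exponent $2^{-(n-1)\pi}$ in (2) cannot be increased.*

### 3.2 The upper bound

The proof uses a second operation. If $Z$ is a certificate, every solution satisfies $Z_b\bullet S_b=0$ for each $b$, because these numbers are nonnegative and sum to zero. A *split* adds these equations to $L$ and leaves $F$ unchanged.

We call reductions and splits *moves*. Moves preserve the solution set. Since a split adds only local equations, moves also preserve the form of a tree system, with faces in place of the original cones.

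We first show that splits cost nothing. This is related to the principle of [12] that polyhedral constraints need no repeated reduction.

**Lemma 1.** *If a feasible system can be made regular by $d$ reductions and any finite number of splits, in any order, then its singularity degree is at most $d$.*

*Proof.* Let $(L_j,F_j)$ be the system just after the $j$-th reduction, with $(L_0,F_0)=(L,F)$. We construct, by $j$ reductions and no splits, a face $F'_j$ such that

$$F'_j\subseteq F_j,\qquad H(L,F'_j)\subseteq H(L_j,F_j).\tag{3}$$

Take $F'_0=F$, and suppose that $F'=F'_j$ is known. Sums of certificates are certificates, so $(L,F')$ has a certificate $Y$ for which $F'':=F'\cap Y^\perp$ is smallest. Every certificate of $(L,F')$ vanishes on $F''$.

Let $Z^1,\dots,Z^{k-1}$ be the certificates of the splits that follow the $j$-th reduction, and let $Z^k$ be the certificate of the next reduction. All of them lie in $(F')^*$. We show by induction on $i$ that $Z^i$ vanishes on $F''$.

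By (3), $Z^i\bullet S$ vanishes at those points of $H(L,F')$ that satisfy the equations of the preceding splits. Hence there are scalars $c_{lb}$ with

$$Z^i\bullet S=N\bullet S\ \text{ on }H(L,F'),\qquad N_b:=\sum_{l<i}c_{lb}Z_b^l .$$

Write $F'_b=\{P_bUP_b^{\mathsf T}:U\succeq0\}$. For $l<i$, the induction hypothesis says that the kernel of $P_b^{\mathsf T}Y_bP_b$ lies in the kernel of $P_b^{\mathsf T}Z_b^lP_b$. Thus $MY-N\in(F')^*$ for large $M$. It follows that $Z^i+MY-N$ is a certificate of $(L,F')$, so it vanishes on $F''$. Since $Y$ and $N$ vanish there, so does $Z^i$.

Consequently $F''\subseteq F_{j+1}$, and the equations of all these splits hold on $\operatorname{span}F''$. So $F'_{j+1}:=F''$ satisfies (3).

Finally, some solution has $S\in\operatorname{ri}F_d$. This $S$ also belongs to the face $F'_d\subseteq F_d$. Hence $F'_d=F_d$, and $(L,F'_d)$ is regular. $\square$

We now regard the blocks of a node as further children of that node. The *parameter* $p$ of a node or block $u$ is the vector of linking variables of its proper ancestors. For an affine set $A$ of parameter values, let $\Sigma_u(A)$ be the system consisting of the constraint $p\in A$ and all unknowns and constraints at or below $u$.

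Put $s_u:=n-1$ for a block. For a node $v$ put $s_v:=(m_v+r_v+1)s$, where $s$ is the largest $s_u$ among its children, or $n-1$ if it has none.

**Lemma 2.** *Let $\Sigma_u(A)$ be feasible, with arbitrary faces and local equations. There is a sequence of moves for $\Sigma_u(A)$, containing at most $s_u$ reductions, after which either*

(a) *$\Sigma_u(A)$ is regular, or*

(b) *the projection of its hull on the parameter is a proper subset of $A$.*

*Proof.* For a block this follows from Proposition 1(3). Let $v$ be a node, and assume the lemma for its children. At any moment we use the following notation.

- $H$ is the hull of $\Sigma_v(A)$.
- $B$ is the projection of $H$ on $q:=(p,y_v)$, the common parameter of the children.
- $\widehat H$ is the set of points with $q\in B$ whose restriction to each child $u$ lies in the hull of $\Sigma_u(B)$.

The linking equations of $v$ cut $H$ out of $\widehat H$. Let $\rho\le r_v$ be their rank on $\widehat H$. Moves can only shrink $H$, $B$ and $\widehat H$, so neither $\dim B$ nor $\rho$ increases.

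We stop once (a) or (b) holds. Until then $B$ projects onto $A$, and so

$$\Phi:=\dim B-\dim A+\rho\qquad\text{satisfies}\qquad 0\le\Phi\le m_v+r_v .$$

It therefore suffices to describe a phase with $s$ reductions after which we stop or $\Phi$ has decreased.

Apply the induction hypothesis to $\Sigma_u(B)$ for every child $u$, with $B$ held at its value at the start of the phase. Every point of $H$ restricts to a point of the child's hull. So each certificate for a child, extended by zero, is a certificate for $\Sigma_v(A)$. Different children contain different blocks. We can therefore add the certificates of their $j$-th reductions and perform them as one reduction, carrying out the splits in between. This uses at most $s$ reductions.

If $B$ has shrunk, the phase is over. Otherwise (b) fails for every child, so every $\Sigma_u(B)$ is regular. If $\Sigma_v(A)$ is regular, we stop. If it is not, Proposition 1(1) gives a certificate $Z$ that does not vanish on the current face. Put

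$$g_u:=\sum_{b\text{ at or below }u}Z_b\bullet S_b,\qquad g:=\sum_ug_u .$$

We end the phase with the split defined by $Z$. There are two cases, in which $H$, $B$ and $\widehat H$ refer to the system before this split.

*Case 1: $g$ is not identically zero on $\widehat H$.* Since $g$ vanishes on $H$, it agrees on $\widehat H$ with a linear combination of the linking equations. After the split this combination vanishes on the new $\widehat H$. Hence $\rho$ decreases.

*Case 2: $g$ is identically zero on $\widehat H$.* For fixed $q\in B$, the unknowns of different children vary independently in $\widehat H$, each over a nonempty set. So on the hull of $\Sigma_u(B)$ the function $g_u$ equals an affine function $\gamma_u(q)$ of $q$ alone. Choose a child $u$ on whose faces $Z$ does not vanish. That child is regular, so $g_u>0$ at one of its solutions. Thus $\gamma_u$ is not identically zero on $B$. After the split it vanishes on the new $B$. Hence $\dim B$ decreases. $\square$

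*Proof of the upper bound in Theorem 2.* Apply Lemma 2 at the root, where $s_v=(n-1)\pi$. The parameter space is a single point and the hull is nonempty, so (b) is impossible. Hence (a) holds, and Lemma 1 gives the bound. $\square$

### 3.3 Sharpness

*Proof of the second part of Theorem 2.* We distribute a chain of the kind used by Sturm [17] over a tree. Give each node of level $t<h$ exactly $m_t+r_t+1$ children, and give each node of level $h$ exactly $m_h+r_h+1$ blocks. There are $\pi$ blocks, which we order from left to right.

Each block has order $n$ and the local equations

$$S_{nn}=1,\qquad S_{i+1,i+1}=S_{in},\quad i=1,\dots,n-2.\tag{4}$$

Call $S_{11}$ its *input* and $S_{n-1,n}$ its *output*. We require the first input to be zero and each later input to equal the preceding output.

A node of level $t$ is the lowest common ancestor of exactly $m_t+r_t$ pairs of consecutive blocks. For $r_t$ of these pairs, we impose the requirement as a linking equation. For each of the other $m_t$ pairs, we set both entries equal to one linking variable by local equations.

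A zero diagonal entry of a positive semidefinite matrix forces a zero row. So the only solution has $S_b=e_ne_n^{\mathsf T}$ for all $b$.

Let $d=(n-1)\pi$, let $0<\epsilon<1$, and put $a_j=\epsilon^{2^{-j}}$. For $k=0,\dots,\pi-1$, take block $k$ to be

$$\xi_k\xi_k^{\mathsf T},\qquad \xi_k=(a_{k(n-1)+1},\dots,a_{(k+1)(n-1)},1)^{\mathsf T},\tag{5}$$

and give the linking variables the corresponding values. These points are bounded. They satisfy every constraint except that the first input is $\epsilon$. Their distance from the solution is at least $a_d=\epsilon^{2^{-d}}$. Hence (2) fails for every exponent larger than $2^{-d}$. By Theorem 1, the singularity degree is at least $d$. $\square$

For $h=1$ and $r_1=0$, this gives a problem of the form (1) with $K=m_1+1$ and $n_2=n$.

## 4 Complexity and Duality

In this section we minimize an affine function $c$ over a feasible tree system. We write $c^*$ for the infimum and put $d:=(n-1)\pi$.

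### 4.1 Distance to the optimal set

**Corollary 1.** *Suppose that the system is strictly feasible and that the optimal set $\mathcal S^*$ is nonempty. For every bounded set there is a constant $C$ such that every feasible $w$ in that set satisfies*

$$\operatorname{dist}(w,\mathcal S^*)\le C\,(c(w)-c^*)^{2^{-d}}.$$

*For every choice of $n$, $m_t$ and $r_t$, the exponent is best possible.*

*Proof.* By Proposition 1(2), $c(w)-c^*=Z\bullet S$ on $L$, with every $Z_b\succeq0$. So $\mathcal S^*$ is the solution set of the tree system obtained by adding the local equations $Z_b\bullet S_b=0$. This system has the same weight. At a feasible point, the residuals of the added equations are nonnegative and sum to $c(w)-c^*$. Theorems 1 and 2 give the inequality.

For sharpness, take the system of §3.3 and minimize the first input instead of fixing it. The system is strictly feasible, since every block can be taken to be

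$$\xi\xi^{\mathsf T}+\operatorname{diag}(\tfrac14,\dots,\tfrac14,0),\qquad \xi=(\tfrac12,\dots,\tfrac12,1)^{\mathsf T}.$$

The optimal solution is the solution found in §3.3. The points (5) are feasible, with gap $\epsilon$ and distance at least $\epsilon^{2^{-d}}$ from it. $\square$

Without strict feasibility, a nonempty optimal set is described by one more linking equation at the root, namely $c(w)=c^*$. For (1), this description satisfies (2) with exponent $2^{-(m_1+2)(n-1)}$.

Suppose now that (1) is strictly feasible and has a nonempty bounded optimal set. Short-step path following reduces the bound on the gap by a constant factor in $O(\sqrt{n_1+Kn_2})$ iterations [14]. By Corollary 1, it comes within distance $\epsilon$ of the optimal set after

$$O\Big(2^{(m_1+1)(n-1)}\sqrt{n_1+Kn_2}\,\ln(1/\epsilon)\Big)$$

iterations, plus a data-dependent number that is independent of $\epsilon$. For fixed $m_1$ and $n$, each further digit of the solution thus costs $O(\sqrt K)$ iterations. The same conversion applies to any method that produces feasible points with small gap, whatever barrier it uses.

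### 4.2 An exact dual of linear size

The following construction is that of Ramana [16], in the form derived from facial reduction in [15]. What is new is the number of copies that it needs.

**Corollary 2.** *If $c^*$ is finite, then it is the attained maximum of $\beta$ subject to*

$$
\begin{gathered}
Z^j\bullet S=0\ \text{ on }L\quad(j=1,\dots,d),\qquad Z^{d+1}\bullet S=c(w)-\beta\ \text{ on }L,\\
Z_b^j=U_b^j+V_b^j+(V_b^j)^{\mathsf T},\qquad U_b^j\succeq0,\qquad
\begin{pmatrix}\sum_{i<j}U_b^i&V_b^j\\ (V_b^j)^{\mathsf T}&R_b^j\end{pmatrix}\succeq0,
\end{gathered}
$$

*where the second line holds for all $b$ and $j=1,\dots,d+1$.*

*Proof.* A suitable $R_b^j$ exists exactly when the range of $V_b^j$ lies in that of $\sum_{i<j}U_b^i$. Let $F^j$ be the face on which $U_b^iS_b=0$ for all $b$ and all $i\le j$. The matrices $Z^j$ allowed by the second line are then exactly the elements of $(F^{j-1})^*$, and $Z^j\bullet S=U^j\bullet S$ on $F^{j-1}$.

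So a feasible point describes $d$ reductions followed by a proof that $c\ge\beta$ on the solution set. Theorem 2 and Proposition 1(2) supply such a point with $\beta=c^*$. $\square$

Each identity on $L$ is a linear system of the same size as the ordinary dual. For (1) with fixed stage dimensions, this exact dual has size $O(K)$. The general bounds on the singularity degree give size $O(K^2)$.

## 5 Arbitrary Sparsity Graphs

**Definition 2.** Let $G$ be a finite graph. In a *system of width $c$ on $G$*, each vertex $v$ owns

- at most $c$ scalar variables;
- at most $c$ affine equations in the variables of $v$ and its neighbors;
- any number of blocks of order at most $n$, whose local equations involve only the block's own unknowns and the variables of $v$.

Let $\sigma_{n,c}(G)$ be the largest singularity degree of a feasible system of this kind.

Every block-diagonal SDP in primal or dual standard form is such a system, with $c=n(n+1)/2$. Its graph is the incidence graph between the blocks and the equations or variables.

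Call a tree *subcubic* if its degrees are at most three. Let $\tau(G)$ be the largest number of vertices of a subcubic tree that is a subgraph of $G$.

**Theorem 3.** *For every nonempty graph $G$, every $n\ge2$ and every $c\ge3$,*

$$(n-1)\,\tau(G)\le\sigma_{n,c}(G)\le(n-1)\big(2\,\tau(G)^5\big)^{\log_2(2c+1)}.$$

*Moreover, some feasible system of width $c$ on $G$ admits no exponent larger than $2^{-(n-1)\tau(G)}$ in (2).*

For the upper bound we rewrite the system as a tree system of small weight. A *staging* of $G$ is a rooted tree whose nodes $t$ carry disjoint, possibly empty, sets $X_t$ that cover the vertices of $G$. Adjacent vertices must lie in the same node, or in two nodes of which one is an ancestor of the other. The *cost* of a staging is the largest product of the numbers $|X_t|+1$ along a path from the root to a leaf.

The next proof starts with an exchange step of a kind familiar from work on trees of bounded degree [19].

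**Lemma 3.** *Every nonempty graph $G$ has a staging of cost at most $2\tau(G)^5$.*

*Proof.* We use induction on $\tau=\tau(G)$. Stagings of the components of $G$ can be placed below an empty root, so we may assume that $G$ is connected. If $\tau=1$, then $G$ is a single vertex and the cost is $2$.

Let $\tau\ge2$, and let $T$ be a subcubic tree in $G$ with $\tau$ vertices. The *branches* of a tree at a vertex are the components left when that vertex is deleted. If $x$ has degree three in $T$, let $\ell(x)$ be the size of its smallest branch. Otherwise let $\ell(x)=0$.

*Step 1.* Let $D$ be a component of $G-V(T)$, and put $\theta=\tau(D)$. We claim that

$$\ell(x)\ge2\theta/3\quad\text{for every }x\in V(T)\text{ adjacent to }D.\tag{6}$$

Take a subcubic tree $T'$ in $D$ with $\theta$ vertices, and a path from $x$ through $D$ that ends at its first vertex $x'$ in $T'$. If $x$ has degree three in $T$, delete its smallest branch. Do the same for $x'$ in $T'$. Joining what remains by the path gives a subcubic tree with at least $\tau-\ell(x)+2\theta/3$ vertices. The maximality of $T$ gives (6). Since $D$ has a neighbor $x$ in $T$ and $\ell(x)\le\tau/3$, we also obtain $\theta\le\tau/2$.

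*Step 2.* Let $a>0$, and suppose that exactly $k\ge1$ vertices have $\ell(x)\ge a$. We claim that

$$k+2\le\tau/a.\tag{7}$$

Let $T_0$ be the smallest subtree of $T$ containing these vertices. The sum of $2-\deg_{T_0}(x)$ over $T_0$ is $2$, and the other vertices of $T_0$ contribute nonpositive terms. So at least $k+2$ edges of $T$ leave $T_0$ at the $k$ vertices. They lead to disjoint branches, each of size at least $a$. This proves (7).

*Step 3.* Put $a_i=2^{2^i}$, and choose $q\ge1$ with $a_{q-1}\le\tau<a_q$. Define nested sets by $Y_0=\emptyset$, $Y_q=V(T)$ and

$$Y_i=\{x\in V(T):\ell(x)\ge2\tau/(3a_i)\},\qquad 1\le i<q.$$

By (7) and the choice of $q$, we have $|Y_i|+1\le\frac32a_i$ for $1\le i\le q$. Begin the staging with a path of nodes $1,\dots,q$, rooted at $1$, where node $i$ carries $Y_i\setminus Y_{i-1}$. The product along this path up to node $i$ is at most

$$\prod_{j=1}^i\tfrac32a_j=\tfrac14\left(\tfrac32\right)^ia_{i-1}^4\le a_{i-1}^5.\tag{8}$$

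For $i=q$ this is at most $\tau^5$.

For each component $D$ of $G-V(T)$ we have $2\le\tau/\theta<a_q$. Choose $i\in\{1,\dots,q\}$ with $a_{i-1}\le\tau/\theta<a_i$. By (6), all neighbors of $D$ lie in $Y_i$. We may therefore attach below node $i$ a staging of $D$, which by induction can be chosen with cost at most $2\theta^5$. By (8), every path into it has product at most $2a_{i-1}^5\theta^5\le2\tau^5$. $\square$

*Proof of Theorem 3.* Take the staging of Lemma 3, and let node $t$ own everything that belongs to the vertices in $X_t$. This gives a tree system with $m_t+r_t\le2c|X_t|$.

Put $\kappa=\log_2(2c+1)$. The convex function $(x+1)^\kappa$ agrees with $2cx+1$ at $x=0$ and $x=1$, so it is at least $2cx+1$ at every nonnegative integer. Hence $\pi\le(2\tau(G)^5)^\kappa$, and Theorem 2 gives the upper bound.

For the lower bound, root a largest subcubic tree at a vertex of degree at most one. Give each of its vertices $v$ three variables $\alpha_v,\beta_v,\gamma_v$ and one block (4), with input $\alpha_v$ and output $\beta_v$. The equations owned by $v$ are as follows.

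- If $v$ has no child: $\gamma_v=\beta_v$.
- If $v$ has one child $u$: $\alpha_u=\beta_v$ and $\gamma_v=\gamma_u$.
- If $v$ has two children $u,u'$: $\alpha_u=\beta_v$, $\alpha_{u'}=\gamma_u$ and $\gamma_v=\gamma_{u'}$.

The root $v$ also owns the equation $\alpha_v=0$. No vertex owns more than three equations. Together they chain the $\tau(G)$ blocks in depth-first order, so the argument of §3.3 applies with $d=(n-1)\tau(G)$. $\square$

**Corollary 3.** *Fix $n\ge2$ and $c\ge3$. For a class of graphs, the following are equivalent.*

1. *The feasible systems of width $c$ on these graphs have bounded singularity degree.*
2. *They all satisfy an error bound of the form (2) with one common positive exponent.*
3. *The paths in these graphs have bounded length.*
4. *The graphs have stagings of bounded cost.*

*Proof.* If a longest path of $G$ has $k$ vertices, then $k\le\tau(G)\le2^k$. So Theorem 3 shows that 2 implies 3, and Lemma 3 shows that 3 implies 4. The proof of Theorem 3 shows that 4 implies 1. Theorem 1 shows that 1 implies 2. $\square$

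In this model, then, sparsity guarantees a uniform Hölder exponent exactly when the systems can be staged as multistage SSDP's of bounded weight.

## 6 Arbitrary Distributions

Let $(\Omega,P)$ be any probability space. For each $\omega$ we are given an affine subspace $L(\omega)\subseteq\mathbb S^n$ and affine maps $u_0(\omega,\cdot):\mathbb S^n\to\mathbb R$ and $u(\omega,\cdot):\mathbb S^n\to\mathbb R^r$, all with measurable coefficients. Consider

$$
\begin{aligned}
\text{minimize}\quad&\mathbb E\,u_0(X)\\
\text{subject to}\quad&\mathbb E\,u(X)=0,\qquad X(\omega)\in L(\omega),\quad X(\omega)\succeq0\ \text{ a.s.},
\end{aligned}\tag{9}
$$

over the measurable $X$ for which $u_0(X)$ and $u(X)$ are integrable.

The Lagrangian dual of (1), written for a general distribution, has this form with $r=m_1$. The first-stage multiplier is placed on an extra atom, and matrices of smaller order are completed by an identity matrix.

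Given measurable faces $F(\omega)$, put $H(\omega)=L(\omega)\cap\operatorname{span}F(\omega)$. A *certificate* for (9) is a measurable $Z(\omega)\in F(\omega)^*$ such that, almost surely,

$$Z\bullet X=\lambda^{\mathsf T}u(X)-\beta\quad\text{for all }X\in H(\omega),\tag{10}$$

for some $\lambda\in\mathbb R^r$ and some integrable $\beta$ with $\mathbb E\beta=0$. Taking expectations shows that replacing $F(\omega)$ by $F(\omega)\cap Z(\omega)^\perp$ loses no feasible point. We again call this a reduction.

**Theorem 4.** *Let (9) be feasible. After at most $(r+1)(n-1)$ reductions, there is a feasible $X$ with $X(\omega)\in\operatorname{ri}F(\omega)$ almost surely.*

*If the optimal value $c^*$ is finite, then for these faces there are a vector $\lambda$, an integrable $\beta$ with $\mathbb E\beta=c^*$, and a measurable $Z(\omega)\in F(\omega)^*$ such that, almost surely,*

$$u_0(X)+\lambda^{\mathsf T}u(X)-\beta=Z\bullet X\quad\text{for all }X\in H(\omega).$$

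The proof combines the idea of Lemma 1 with separation in the space of expectations. The latter technique is familiar from [3, 6, 7].

*Proof.* Each choice made below at a fixed $\omega$ is governed by a semialgebraic condition on finitely many measurable real data. A semialgebraic choice function makes it measurable.

Fix a feasible $X^0$. For the current faces, let $\mathcal X$ be the set of measurable selections of $L(\omega)\cap F(\omega)$ for which $u_0$ and $u$ are integrable. Let

$$\mathcal C:=\{\mathbb E\,u(X):X\in\mathcal X\}.$$

This is a convex subset of $\mathbb R^r$ containing $0$. Any measurable selection $X$ can be *damped* to the element $X^0+t(X-X^0)$ of $\mathcal X$, where

$$t=\big(1+|u_0(X)-u_0(X^0)|+\|u(X)-u(X^0)\|\big)^{-1}.$$

*One phase.* Let $Z$ be a certificate for (9). We show that $n-1$ reductions lead to faces $F^+\subseteq Z^\perp$ for which $(L(\omega),F^+(\omega))$ is almost surely regular.

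The local system $(L\cap Z^\perp,F)$ has the solution $X^0(\omega)$. By Proposition 1(3), it has successive certificates $Z^1,\dots,Z^{n-1}$ that lead to a regular system with face $F^+$. On $H$ we have $Z^1\bullet X=a\,Z\bullet X$ for a scalar $a(\omega)$. Rescale $Z^1(\omega)$ so that $|a|\le\frac12$.

Then $Z^1+(1-a)Z$ lies in $F^*$ and agrees with $Z$ on $H$, so it is a certificate for (9). It reduces $F$ to $F\cap Z^\perp\cap(Z^1)^\perp$. After that, $Z^2,\dots,Z^{n-1}$ are successive certificates for (9) with $\lambda=0$ and $\beta=0$. The face reached lies in $F^+$ and contains every solution of the local system, including one in $\operatorname{ri}F^+$. It therefore equals $F^+$.

*The number of phases.* Run a first phase with $Z=0$. Suppose that $0\notin\operatorname{ri}\mathcal C$ after some phase. Choose $\lambda$ such that the linear function it defines is nonnegative and not identically zero on $\mathcal C$.

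Almost surely, $X^0(\omega)$ minimizes $\lambda^{\mathsf T}u$ over $L(\omega)\cap F(\omega)$. Otherwise we could select a better point on a set of positive probability, keep $X^0$ elsewhere, and damp. This would give an $X\in\mathcal X$ with $\lambda^{\mathsf T}\mathbb E\,u(X)<0$.

Proposition 1(2) now gives a certificate (10) with $\beta=\lambda^{\mathsf T}u(X^0)$. After a phase with this certificate, the new set $\mathcal C$ lies in $\mathcal C\cap\lambda^\perp$, so its dimension is smaller. Hence $0\in\operatorname{ri}\mathcal C$ after at most $r+1$ phases.

At that point, damping a selection of $L\cap\operatorname{ri}F$ gives an $X^1\in\mathcal X$ with values in $\operatorname{ri}F$. Since $0\in\operatorname{ri}\mathcal C$, there are $\delta>0$ and $X^2\in\mathcal X$ with $\mathbb E\,u(X^2)=-\delta\,\mathbb E\,u(X^1)$. The point $(\delta X^1+X^2)/(1+\delta)$ proves the first assertion.

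*Duality.* The convex function

$$\zeta\mapsto\inf\{\mathbb E\,u_0(X):X\in\mathcal X,\ \mathbb E\,u(X)=\zeta\}$$

has the finite value $c^*$ at $0\in\operatorname{ri}\mathcal C$, so it has a subgradient $-\lambda$ there. With $f:=u_0+\lambda^{\mathsf T}u$, we get $\mathbb Ef(X)\ge c^*$ for all $X\in\mathcal X$.

Let $\beta(\omega)$ be the infimum of $f$ over $L(\omega)\cap F(\omega)$. Choose measurable selections $X_j$ such that $f(X_j)\le f(X^0)$ and $f(X_j)$ decreases to $\beta$. Replacing $X_j$ by $X^0$ wherever $|u_0(X_j)|+\|u(X_j)\|>M$ gives an element of $\mathcal X$. Monotone convergence, first in $M$ and then in $j$, shows that $\mathbb E\beta\ge c^*$.

Also $\beta\le f(X)$ for every feasible $X$. Hence $\beta$ is integrable and $\mathbb E\beta=c^*$. Proposition 1(2), applied at each $\omega$, supplies $Z$. $\square$

Theorem 4 does not extend to linking variables. Consider the first-stage constraint $y_2\ge0$ and the scenarios $y_1/k-y_2\ge0$, $k=1,2,\dots$, each of positive probability. They force $y_2=0$, so strict feasibility fails. Yet no nonzero integrable certificate exists, because the coefficient of $y_1$ forces all scenario multipliers to vanish, and then the first-stage multiplier vanishes too.

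## 7 Concluding Remarks

We have determined the worst-case singularity degree of feasible SSDP's on finite scenario trees. It depends on the order of the matrices and on the numbers of linking variables and linking equations, which enter in the same way. It does not grow with the number of scenarios. The same bound determines, up to a polynomial, the worst case for every sparsity graph when the block order and the width are fixed.

Several matters remain open. Our error bounds control the exponent only, and their constants may depend on all the data, including $K$. We bound the number of facial reductions but not the bit complexity of computing them. We have not optimized the exponent in the upper bound of Theorem 3. Finally, Theorem 4 is restricted to two stages, and a version for conditional expectation constraints on a general filtration would be of interest.
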